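\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Time--Signal Tradeoff for Sparse Deformations of Gaussian Wigner Matrices Near the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to recover $u$ from $B=A+\theta uu^*$, where $A$ is an $N\times N$ Gaussian Wigner matrix and $u$ has $k$ nonzero entries equal to $\pm k^{-1/2}$. Below the phase transition at $\theta=1$, known algorithms take time $\exp(k^2/N)$, up to logarithms in the exponent. We show that the exponent is much smaller near the transition. Put
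\[
\ell=\frac{k^2}{N}\Big(1-\theta+\frac{k^2}{N^2}\Big)^2 .
\]
For each fixed $\delta\in(0,1/2)$ there is $c>0$ such that, if $N^{1/2+\delta}\le k\le cN$ and $1-c\le\theta\le1$, a vector having overlap $0.99$ with $u$ can be found with high probability in time $(N/k)^{O(\ell+N^\delta)}$. Recovery is exact if $k\le cN/\log N$. The range includes fixed density $k/N$ and fixed $\theta<1$. In the same range, if $\ell\ge N^\delta$, no polynomial of degree $o(\ell)$ in the eigenvectors weakly separates a random sparse signal from a spherical one, even when its coefficients are arbitrary functions of the eigenvalues. The algorithm uses the signal energy held by the leading bulk eigenvectors.
\end{abstract}

\begin{IEEEkeywords}
Wigner matrix, rank-one deformation, eigenvector, phase transition, sparse PCA, subexponential algorithm, low-degree polynomial.
\end{IEEEkeywords}

\section{Introduction}

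\IEEEPARstart{S}{uppose} that a unit vector $u$ is observed through $B=A+\theta uu^*$, where $A$ is a Wigner matrix with limiting spectrum $[-2,2]$. For $\theta>1$ one eigenvalue leaves the bulk, and its eigenvector is correlated with $u$. For $\theta\le1$ that correlation tends to zero \cite{BBP,Feral,Benaych}.

Haddadi and Amini \cite{HA} pointed out that the bulk eigenvectors are still informative when taken together. An eigenvector with eigenvalue near $x$ has squared overlap $p(x;\theta)/N$ with $u$ on average, where
\begin{equation}\label{eq:p}
p(x;\theta)=\frac{1}{(1-\theta)^2+\theta(2-x)} .
\end{equation}
The leading eigenvectors therefore span a subspace that holds more than its share of the signal energy. How much is this subspace worth to someone who wants the signal itself?

We study this question for a $k$-sparse signal with $\sqrt N\ll k\le cN$. This is the standard example of a problem that can be solved below the transition, but apparently not in polynomial time. The best known running time is $\exp(\widetilde O(k^2/(\theta^2N)))$ \cite{DKWB}. That bound gains nothing as $\theta$ approaches $1$, although \eqref{eq:p} becomes singular there. Write
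\begin{equation}\label{eq:ell}
\eps=1-\theta,\qquad \rho=k/N,\qquad \ell=N\rho^2(\eps+\rho^2)^2 .
\end{equation}
For Gaussian noise, nonzero entries of equal magnitude, and $\eps,\rho$ below a small constant, we replace $k^2/N$ by $\ell$ whenever $\ell\ge N^\delta$. For example, if $k=N^\alpha$ and $\eps=N^{-\beta}$, with $1/2<\alpha<1$ and $\beta>0$, the time falls from $\exp(N^{2\alpha-1+o(1)})$ to
\[
\exp\big(N^{\max\{2\alpha-1-2\beta,\ 6\alpha-5,\ \delta\}+o(1)}\big).
\]
For a small fixed density $\rho$ and $\theta=1-\rho^2$, the time is $\exp(C\rho^6\log(1/\rho)N)$. We also prove a degree lower bound of the same order $\ell$, for a class of tests that may use every spectral function of $B$ at no cost.

The form of $\ell$ has a short explanation. For $\eta\ge\eps$, the top $d=\eta^3N$ eigenvectors hold energy of order $\eta$. Their span thus contains a direction whose coordinates have fourth cumulant of order $\eta^2/\rho$. We find this direction with polynomials of degree about
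\[
\frac{d^2}{N(\eta^2/\rho)^2}=N\rho^2\eta^2 .
\]
If $\eta$ is a large multiple of $\rho^2$ or more, a nonlinear iteration then carries the estimate into larger and larger eigenspaces. The cheapest admissible choice is $\eta\asymp\eps+\rho^2$.

Section \ref{sec:prior} fixes the model and reviews the earlier work. Section \ref{sec:main} states the two theorems, which are proved in the appendices.

\section{Prior Art}\label{sec:prior}

Throughout,
\begin{equation}\label{eq:model}
B=A+\theta uu^*=\sum_{i=1}^N\lambda_iv_iv_i^*,\qquad \lambda_1\ge\dots\ge\lambda_N .
\end{equation}
The matrix $A$ is real symmetric, with independent centered Gaussian entries on and above the diagonal. Their variance is $1/N$ off the diagonal and $2/N$ on it. The signs of the $v_i$ are chosen at random. We write $\mathcal S_k$ for the set of unit vectors in $\{0,\pm k^{-1/2}\}^N$.

For fixed $\theta<1$, thresholding methods work in polynomial time up to $k$ of order $\sqrt N$; see \cite{DM,FMR} for the covariance model. For larger $k$, Ding, Kunisky, Wein and Bandeira \cite{DKWB} obtain time $\exp(\widetilde O(k^2/(\theta^2N)))$ by enumerating small subsets of the support. A related algorithm appears in \cite{HSV}, and refinements in \cite{Novikov}. Low-degree bounds \cite{DKWB,KWB,LDUB} and free-energy barriers \cite{BWZ} support this exponent when $\theta$ stays away from $1$. Our results agree with them there.

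Our first stage solves a noisy version of the problem of finding a sparse vector in a random subspace. Its basic matrix, in the case of a single factor, is the fourth-moment matrix of Hopkins, Schramm, Shi and Steurer \cite{HSSS} and Mao and Wein \cite{MW}, up to centering. The gain from many factors parallels the subexponential tradeoff for tensor PCA \cite{BGL,WEM}. Sums over tensor contractions are studied in \cite{KMW}, and the boosting of success probabilities for tests in model \eqref{eq:model} in \cite{NW}. Our second stage repeats a FastICA step \cite{Hyv}, and the third is a truncated power method \cite{YZ}. The lower bound follows the low-degree method \cite{KWB}, with degree measured differently. Chen and Li \cite{CL} have shown, for specially constructed distributions, that ordinary low-degree bounds need not exclude eigenvector tests.

Besides the basic concentration and Gaussian matrix estimates in \cite{Vershynin}, and classical facts on spherical harmonics \cite{DaiXu}, we use the following results. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law, and let $\gamma_i$ be the point above which that law has mass $i/N$.

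\begin{theorem}[\cite{KY,BEKYY,EYY}]\label{th:local}
Fix $\xi>0$. Let $u$ be a deterministic unit vector, $0\le\theta\le1$, and $z=2+\mathrm it$ with $N^{-2/3}\le t\le1$. For large $N$, with probability at least $1-N^{-20}$,
\begin{gather*}
|u^*(A-z)^{-1}u-m_{\rm sc}(z)|\le N^\xi\Big(\sqrt{\tfrac{\operatorname{Im}m_{\rm sc}(z)}{Nt}}+\tfrac1{Nt}\Big),\\
\max_i|\lambda_i(A)-\gamma_i|\le N^{-2/3+\xi},\qquad \lambda_1(B)\le2+N^{-2/3+\xi}.
\end{gather*}
\end{theorem}

The last bound is the outlier estimate of \cite{KY} at strength $1+N^{-1/3+\xi/3}$, combined with monotonicity in $\theta$.

\begin{theorem}[\cite{Janson,Borell,MORSS}]\label{th:hyper}
(i) A polynomial $f$ of degree $r$ in Gaussian variables satisfies $\E f^4\le9^r(\E f^2)^2$.

(ii) Let $(\xi_i,\xi_i')$ be independent pairs of jointly Gaussian standard variables, with correlations in $[0,1/2]$. For measurable sets $\Omega,\Omega'$,
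\[
\Pb(\xi\in\Omega,\ \xi'\in\Omega')\ge\Pb(\xi\in\Omega)^2\,\Pb(\xi'\in\Omega')^2 .
\]
\end{theorem}

\section{Main Results}\label{sec:main}

Time is counted in real arithmetic operations. Gaussian sampling and eigendecomposition are treated as polynomial-time operations.

\begin{theorem}\label{th:alg}
For every $\delta\in(0,1/2)$ there are $c_\delta,C_\delta>0$ and a randomized algorithm with the following property. Suppose that
\[
N^{1/2+\delta}\le k\le c_\delta N,\qquad 1-c_\delta\le\theta\le1,\qquad u\in\mathcal S_k .
\]
Given $k$, $\theta$ and the matrix \eqref{eq:model}, the algorithm runs in time
\[
(N/k)^{C_\delta(\ell+N^\delta)} .
\]
With probability $1-o(1)$ it returns $\hat u\in\mathcal S_k$ with $|\ip{\hat u}{u}|\ge0.99$. If also $k\le c_\delta N/\log N$, then $\hat u=\pm u$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:alg}.
\end{proof}

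For the lower bound, let $\Lambda$ be the list of eigenvalues and $V=(v_1,\dots,v_N)$. A statistic $f(\Lambda,V)$ has \emph{eigenvector degree} at most $D$ if, for each $\Lambda$, it is a polynomial of degree at most $D$ in the entries of $V$. This class contains all polynomials of degree $D/2$ in the entries of $B$, of its resolvents and of its spectral projectors, jointly.

Let $\Pb_1$ be the model with $u$ uniform on $\mathcal S_k$. Let $\Pb_0$ be the model with $u$ uniform on the sphere, as in \cite{HA}. The eigenvalues have the same law under both.

\begin{theorem}\label{th:low}
Fix $\delta>0$. Suppose that $k\le N/4$, $1/2\le\theta\le1$, $\ell\ge N^\delta$ and $D=o(\ell)$. Then, uniformly over square-integrable statistics $f$ of eigenvector degree at most $D$,
\[
|\E_1f-\E_0f|\le o(1)\big(\sqrt{\operatorname{Var}_1f}+\sqrt{\operatorname{Var}_0f}\big).
\]
\end{theorem}

\begin{proof}
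The proof is in Appendix \ref{app:low}.
\end{proof}

\begin{remark}
For small $\rho$, recovery solves this testing problem. Under $\Pb_0$ a union bound gives $\max_{x\in\mathcal S_k}x^*Bx=O(\sqrt{\rho\log(1/\rho)})$, while under $\Pb_1$ an accurate estimate has $\hat u^*B\hat u$ close to $\theta$. When $\ell\ge N^\delta$, the expensive part of our algorithm consists of evaluating polynomials of eigenvector degree $O(\ell)$. The degrees in the two theorems thus have the same order. As with other low-degree bounds, Theorem \ref{th:low} is evidence of hardness and is not a lower bound for all algorithms.
\end{remark}

\begin{remark}
Ordinary degree gives the wrong exponent here. Against the null model $B=A$, the squared norm of the degree-$D$ likelihood ratio of $\Pb_1$ is \cite{KWB}
\[
\sum_{j\le D}\frac1{j!}\,\E\big(N\theta^2\ip{u}{u'}^2/2\big)^j ,
\]
where $u,u'$ are independent and uniform on $\mathcal S_k$. Comparing the intersection of their supports with a binomial variable gives $\E\cosh(sk\ip u{u'})\le\exp(N\rho^2s^2(1+s^2)/2)$ for $|s|\le1$. Take $s^2=2j/(N\rho^2)$. By Stirling's formula, the $j$th term is at most $C(\theta^2e^{s^2})^j$, which is at most $Ce^{-\eps j}$ if $s^2\le\eps$. So the sum is at most $C/\eps$ for $D\le\eps\rho^2N/2$.

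For small fixed $\rho$ and $\eps=\rho^2$, the norm therefore stays bounded up to degree $\rho^4N/2$. Yet Theorem \ref{th:alg} recovers the signal in time $\exp(C\rho^6\log(1/\rho)N)$. The ratio of these exponents tends to zero with $\rho$.
\end{remark}

\appendices

\section{Proof of Theorem \ref{th:alg}}\label{app:alg}

In all proofs, $c$, $C$ and the constants in $\asymp$ are absolute. Let $\mathcal E_j$ be the span of $v_1,\dots,v_j$ and $P_j$ its projector. Put
\[
E_j=|P_ju|^2,\qquad \eta_j=(j/N)^{1/3},\qquad \omega=\sqrt{\rho\log(1/\rho)} .
\]
The first lemma is a form of \eqref{eq:p} that is valid near the edge. Estimates of this kind are known; compare \cite{BKYY}.

\begin{lemma}\label{lem:energy}
There are absolute constants $c_0,C_0>0$ as follows. Fix $\xi>0$, and let $1/2\le\theta\le1$ and $|u|=1$. For large $N$, with probability at least $1-N^{-10}$, all $j\in[N^\xi,N]$ satisfy
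\[
E_j\le\frac{C_0\eta_j^3}{(\eps+\eta_j)^2},\qquad\text{and}\qquad E_j\ge c_0\eta_j\quad\text{if }\eps\le\eta_j .
\]
\end{lemma}

The proof is in Appendix \ref{app:energy}.

Set $T=\lceil2/\delta\rceil$. Choose $K$ large in terms of $\delta$, then $c_\delta$ small in terms of $K$, and then $N$ large. Let $d$ be the least integer with
\[
\eta:=\eta_d\ge\max\{\eps,\ K^2\rho^2,\ N^{(1+\delta)/2}/k\},
\]
and let $m=\lceil K\rho^2\eta^2N\rceil$. Then
\begin{equation}\label{eq:par}
K^2\rho^2\le\eta\le K^{-2},\qquad N^\delta\le m\le\frac d4,\qquad \frac{\rho^2}{\eta}\le\frac{m}{Kd},\qquad m\le C_\delta(\ell+N^\delta).
\end{equation}
The first stage of the algorithm is given by the next lemma, proved in Appendix \ref{app:list}.

\begin{lemma}\label{lem:list}
In time $\rho^{-C_\delta m}$ one can compute a list of unit vectors in $\mathcal E_{d+2}$ which, with probability $1-o(1)$, contains a vector $v$ with $\ip vu^2\ge c\eta$.
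\end{lemma}

The other stages are applied to every member of the list, and take polynomial time for each. Define $\varphi(x)_i=N^{-1/2}\sin(\sqrt Nx_i)$ for $x\in\mathbb R^N$.

\begin{lemma}\label{lem:unif}
Let $N^\delta\le j\le N/2$. With probability at least $1-N^{-10}$, every unit vector $v\in\mathcal E_j$ satisfies, with $\sigma=\ip vu$,
\begin{equation}\label{eq:step}
\big|(P_j-vv^*)\varphi(v)+h(\sigma)(P_ju-\sigma v)\big|\le C\eta_j^{3/2},
\end{equation}
where $h$ is a function with $|h(\sigma)|\ge c\min\{|\sigma|^3/\rho,|\sigma|\}$. On the same event, all such $v$ and all $2k$-sparse $x$ satisfy
\begin{equation}\label{eq:flat}
|\ip{v-\sigma u}{x}|\le C(\eta_j^{3/2}+\omega)|x| .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:unif}. We use this lemma for $O(\log N)$ deterministic values of $j$. Since it is uniform in $v$, the stages need not be independent.

\subsection{Enlarging the eigenspace}

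Fix an integer $\Gamma$ with $c_0\Gamma^{1/3}\ge2C_0$, and start from $j=d+2$. While $\eta_j\le K^{-2}$, replace $v$ by the normalization of $\tilde v=(P_{\Gamma j}-vv^*)\varphi(v)$ and replace $j$ by $\Gamma j$. Candidates with $\tilde v=0$ are discarded.

For the good member of the list we claim that $v\in\mathcal E_j$ and $\sigma^2\ge c'\eta_j$ throughout, where $c'\le c_0/8$ is absolute. This holds initially. For the induction step, put $z=P_{\Gamma j}u-\sigma v$. Lemma \ref{lem:energy} gives $\sigma^2\le E_j\le E_{\Gamma j}/2$, so $|z|^2\ge E_{\Gamma j}/2$. The ratio of $|h(\sigma)||z|$ to the error in \eqref{eq:step} is therefore at least
\[
c\min\{\eta_j^{1/2}/\rho,\ \eta_j^{-1/2}\}\ge cK\ge3 .
\]
As $\ip{\tilde v}u=\ip{\tilde v}z$, we get $|\ip{\tilde v}{u}|/|\tilde v|\ge|z|/2$. The new squared overlap is at least $E_{\Gamma j}/8\ge c'\eta_{\Gamma j}$, which proves the claim.

At the end of the loop $\eta_j\asymp K^{-2}$. Replacing $u$ by $-u$ if necessary, we have $\sigma\ge c/K$.

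\subsection{Rounding and selection}

Let $\mathcal R(y)$ maximize $\ip y\cdot$ over $\mathcal S_k$; it is found by sorting. If $y=su+\xi$ with $s>0$, then $x=\mathcal R(y)$ satisfies $\ip y{x-u}\ge0$. Equivalently,
\begin{equation}\label{eq:round}
\tfrac s2|x-u|^2\le\ip{\xi}{x-u}.
\end{equation}
By \eqref{eq:flat}, the vector $x_0=\mathcal R(v)$ has $|x_0-u|\le C(K^{-2}+K\omega)\le1/2$.

Iterate $x_{i+1}=\mathcal R(Bx_i)$ for $\lceil\log_2N\rceil$ steps. A union bound over supports shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:rip}
|\ip{Ax}{x'}|\le C\omega|x||x'|\qquad\text{for all $2k$-sparse }x,x' .
\end{equation}
Apply \eqref{eq:round} with $s=\theta\ip u{x_i}\ge1/2$ and $\xi=Ax_i$. By induction, $|x_i-u|\le C\omega$ for all $i\ge1$.

Among the final iterates from the whole list, return the vector $\hat u$ that maximizes $x^*Bx$. On $\mathcal S_k$ we have $|x^*Bx-\theta\ip xu^2|\le C\omega$. Hence $\ip{\hat u}u^2\ge1-C\omega$, which proves the first assertion.

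Suppose now that $\rho\log N\le c_\delta$. With probability $1-o(1)$ we have $\|Au\|_\infty\le C\sqrt{\log N/N}$. Every $x\in\mathcal S_k$ satisfies $\|x-u\|_1\le\sqrt k|x-u|^2$, so
\[
|\ip{Au}{x-u}|\le\tfrac1{16}|x-u|^2 .
\]
Write $Ax_i=Au+A(x_i-u)$. Then \eqref{eq:round} and \eqref{eq:rip} give $|x_{i+1}-u|\le|x_i-u|/2$. Distinct points of $\mathcal S_k$ are at least $k^{-1/2}$ apart, so the last iterate is $u$. Finally, if $x\in\mathcal S_k$ and $\ip xu\ge0$, then
\[
u^*Bu-x^*Bx\ge(\theta/2-1/8-C\omega)|x-u|^2 .
\]
Thus $\pm u$ are the only maximizers on $\mathcal S_k$, and $\hat u=\pm u$. The running time follows from Lemma \ref{lem:list} and \eqref{eq:par}. \qed

\section{Proof of Theorem \ref{th:low}}\label{app:low}

Given $u$, the density of $B$ is proportional to $\exp(-\frac N4\operatorname{Tr}B^2+\frac{N\theta}2u^*Bu)$. So the law of $\Lambda$ does not depend on $u$. Given $(u,\Lambda)$, the matrix $V$ has density $L_\Lambda(V^*u)$ with respect to Haar measure, where
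\[
L_\Lambda(x)\propto\exp\Big(\frac{N\theta}2\sum_i\lambda_ix_i^2\Big)
\]
has mean one on the sphere. Under $\Pb_0$, the matrix $V$ is Haar distributed and independent of $\Lambda$. In this appendix $x=V^*u$.

\subsection{A typical set of overlaps}

Apply the rotation field $x_r\partial_i-x_i\partial_r$ to $x_i^3x_rL_\Lambda$ and integrate over the sphere. This gives
\[
\E\big[3x_i^2x_r^2-x_i^4+N\theta(\lambda_i-\lambda_r)x_i^4x_r^2\big]=0 .
\]
Hence $\E x_i^4\le3\E x_i^2x_r^2$ whenever $r<i$. Summing over $r\le j<i\le2j$ yields
\[
\E\sum_{j<i\le2j}x_i^4\le\frac3j\,\E E_{\min(2j,N)}^2 .
\]
Now use Lemma \ref{lem:energy} and sum over $j,2j,4j,\dots$. For $j\ge N^{\delta/20}$ we obtain
\begin{equation}\label{eq:four}
\E\sum_{i>j}x_i^4\le\frac{C}{N(\eps+\eta_j)} .
\end{equation}

Let $j_0$ be the least power of two above $N^{\delta/20}$. We may enlarge $D$ to a power of two with $j_0\le D=o(\ell)$. Let $\mathcal G$ be the set of $x$ such that, for each power of two $j\in[j_0,D]$,
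\[
\sum_{i\le j}x_i^2\le\frac{C_0\eta_j^3}{(\eps+\eta_j)^2},\qquad
\sum_{i>j}x_i^4\le\frac{(\ell/j)^{1/12}}{N(\eps+\eta_j)} .
\]
By Markov's inequality, $\Pb_1(x\notin\mathcal G)\le N^{-10}+C(D/\ell)^{1/12}=o(1)$.

Put $L'=L_\Lambda1_{\mathcal G}$, which is invariant under changes of the signs of the coordinates. For an even $n\in[2,D]$, let $j$ be the least of the above powers of two with $j\ge n$. Bound the first $j$ terms of $\ip x{x'}$ by Cauchy--Schwarz. For the others, average over signs and use Khintchine's inequality. Since $\eta_j^3/(\eps+\eta_j)^2\le(\eta_j^3/(\eps+\eta_j))^{1/2}$, this gives
\begin{equation}\label{eq:R}
\iint\ip x{x'}^nL'(x)L'(x')\le R_j^n,\qquad R_j^2=\frac{Cj(\ell/j)^{1/12}}{N(\eps+\eta_j)} .
\end{equation}

\subsection{Harmonic expansion}

Expand $L'=\sum_nL'_n$ in spherical harmonics. Only even $n$ occur. Put $\mathcal L_n=\E_uL'_n(V^*u)$, with $u$ uniform on $\mathcal S_k$.

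For fixed $\Lambda$, the function $\mathcal L_n$ is a matrix coefficient of the irreducible representation of $O(N)$ on harmonics of degree $n$. This representation does not occur in tensor powers of $\mathbb R^N$ of order below $n$. By Schur orthogonality, the $\mathcal L_n$ are mutually orthogonal, and $\mathcal L_n$ is orthogonal to all polynomials in $V$ of degree below $n$. Hence, for $\bar f=f-\E_0f$,
\begin{equation}\label{eq:expand}
\E_1[\bar f1_{\mathcal G}]=\E_0\Big[\bar f\Big(\mathcal L_0-1+\sum_{2\le n\le D}\mathcal L_n\Big)\Big].
\end{equation}
Here $\mathcal L_0=\Pb_1(x\in\mathcal G\mid\Lambda)$, so $\E_0(\mathcal L_0-1)^2=o(1)$.

Let $G_n$ be the Gegenbauer polynomial of the sphere, normalized by $G_n(1)=1$. Let $h_n\le(2N)^n/n!$ be the dimension of the space of harmonics of degree $n$. Schur orthogonality and the addition formula give
\[
\E_0[\mathcal L_n^2\mid\Lambda]=h_n\iint G_n(\ip x{x'})L'(x)L'(x')\ \cdot\ \E G_n(\ip u{u'}).
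\]
Let $\mathcal T$ be the orthogonal projection onto traceless symmetric tensors. Then $G_n(\ip x{x'})=g_n\ip{\mathcal Tx^{\otimes n}}{\mathcal Tx'^{\otimes n}}$, where
\[
g_n=\prod_{i=0}^{n-1}\frac{N-2+2i}{N-2+i}\le2^n
\]
is the leading coefficient of $G_n$. Since $\mathcal T$ is a contraction, \eqref{eq:R} implies
\begin{equation}\label{eq:Ln}
\E_0\mathcal L_n^2\le\frac{(8NR_j)^n}{n!}\,\|\mathcal T\E u^{\otimes n}\|^2 .
\end{equation}

\begin{lemma}\label{lem:sparse}
Let $u$ be uniform on $\mathcal S_k$, with $\rho\le1/4$ and $2\le n\le N\rho^2/1024$. Then
\[
\|\mathcal T\E u^{\otimes n}\|^2\le n!\,k^{-n}(CN\rho^2/n)^{n/4}.
\]
\end{lemma}

The proof is in Appendix \ref{app:sparse}. The lemma applies to all $n\le D$, because $\ell\le N\rho^2$. By considering $\eps\ge\rho^2$ and $\eps<\rho^2$ separately, we see that
\[
\frac{j}{N\rho^2(\eps+\eta_j)^2}\le C(j/\ell)^{1/3}\qquad(j\le\ell).
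\]
Therefore \eqref{eq:Ln} becomes
\[
\E_0\mathcal L_n^2\le\Big(\frac{CNR_j^4}{\rho^2n}\Big)^{n/4}\le\Big(C\,\frac jn\Big(\frac j\ell\Big)^{1/6}\Big)^{n/4}.
\]
For $n\ge j_0$ the base is at most $C(D/\ell)^{1/6}$. For $n<j_0$ it is at most $Cj_0^{7/6}\ell^{-1/6}$. Both are $o(1)$, so the sum over $n$ is $o(1)$.

By \eqref{eq:expand}, $|\E_1\bar f1_{\mathcal G}|\le o(1)\sqrt{\operatorname{Var}_0f}$. By Cauchy--Schwarz, $|\E_1\bar f1_{\mathcal G^c}|\le o(1)(\sqrt{\operatorname{Var}_1f}+|\E_1\bar f|)$. Adding the two bounds and rearranging proves the theorem. \qed

\section{Proof of Lemma \ref{lem:energy}}\label{app:energy}

Let $z=2+\mathrm it$ with $N^{-2/3+\xi/2}\le t\le1$, and let $G=u^*(A-z)^{-1}u$. We have
\[
\operatorname{Im}m_{\rm sc}\asymp|1+m_{\rm sc}|\asymp\sqrt t,\qquad \operatorname{Re}(1+m_{\rm sc})\ge0 .
\]
Thus $|1+\theta m_{\rm sc}|\asymp\eps+\sqrt t$. Theorem \ref{th:local}, with a sufficiently small exponent, gives $G=m_{\rm sc}+o(\sqrt t)$. Since $u^*(B-z)^{-1}u=G/(1+\theta G)$,
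\[
I(t):=\sum_i\frac{t\ip{v_i}u^2}{(\lambda_i-2)^2+t^2}=\frac{\operatorname{Im}G}{|1+\theta G|^2}\asymp\frac{\sqrt t}{(\eps+\sqrt t)^2}.
\]
We use this at no more than $2N$ values of $t$.

Theorem \ref{th:local} and interlacing give $|\lambda_i-2|\le C\eta_j^2$ for $i\le j$, and $2-\lambda_i\ge c\eta_j^2$ for $i>j$. The first fact yields $E_j\le C\eta_j^2I(\eta_j^2)$, which is the upper bound.

For the lower bound take $t=\eta_j^2/L$, with $L$ a large constant. If $\eps\le\eta_j$, then $I(t)\ge cL^{-1/2}/\eta_j$. The terms with $i>j$ contribute at most $CL^{-1}I(\eta_j^2)\le CL^{-1}/\eta_j$. For large $L$ this is at most $I(t)/2$. Hence $E_j\ge tI(t)/2\ge c_0\eta_j$. \qed

\section{Proof of Lemma \ref{lem:list}}\label{app:list}

We first treat a model with independent rows. For a unit vector $w\in\mathbb R^d$, put $\Pi=I-ww^*$. Let $\mathsf G(w,a,t)$ be the law of the $N\times d$ matrix with rows
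\[
y_i=\zeta_iw+z_i,\qquad \zeta_i\sim\mathcal N(\sqrt{aN}\,u_i,\,1-t),\qquad z_i\sim\mathcal N(0,\Pi),
\]
where all the variables are independent. We assume $a\asymp t\asymp\eta$. The algorithm does not know $w$, $a$ or $t$.

\subsection{One trial}

Assign each row to one of $J=Tm$ batches, independently and uniformly. The batches form $T$ groups of $m$. For a batch $b$, define the quartic form
\[
Z_b(g)=\sum_{i\in b}\big(\ip{y_i}g^4-6|g|^2\ip{y_i}g^2+3|g|^4\big).
\]
Let $g$ be standard Gaussian in $\mathbb R^d$, and define
\begin{equation}\label{eq:Q}
Q_s=\E_g\Big[(gg^*-I)\prod_{b\in\text{group }s}Z_b(g)\Big],\qquad s=1,\dots,T .
\end{equation}
The trial draws a standard Gaussian vector $Y_0$ and returns $Y=Q_T\cdots Q_1Y_0$. It \emph{succeeds} if $|\ip Yw|>|\Pi Y|$.

The integral \eqref{eq:Q} is computed by expanding the product into monomials. There are at most $\binom{d+4m}{4m}\le\rho^{-Cm}$ of them, because $d/m\le\rho^{-2}$. We claim that a trial succeeds with probability at least $p_0=\rho^{CJ}$.

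Put $n=N/J$, so that $2/\rho\le n\le\rho^{-6}$. The most likely outcome of a uniform multinomial is a most balanced one, and here there are at most $(2en)^J$ outcomes. Apply this to the support of $u$ and to its complement. With probability at least $\rho^{CJ}$, every batch has at most $3n$ rows, of which between $\rho n/2$ and $2\rho n$ lie in the support. Fix such an assignment.

Let $H_r$ be the monic Hermite polynomials, and put
\[
S_b=\sum_{i\in b}H_4(\zeta_i),\qquad S_{b,r}=\sum_{i\in b}H_{4-r}(\zeta_i)^2\quad(1\le r\le4).
\]
If $\zeta_i$ has mean $\mu$, then $\E H_4(\zeta_i)=\mu^4-6t\mu^2+3t^2$. On the support $\mu^2=a/\rho$, and elsewhere $\mu=0$. Hence
\[
\E S_b\ge cn\eta^2/\rho,\qquad \E S_{b,r}\le Cn\big(1+\rho(\eta/\rho)^{4-r}\big).
\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}S_b\le16\E S_{b,1}$. Since $1/n=T\eta^3m/d$,
\[
\frac{\E S_{b,r}}{(\E S_b)^2}\le\frac{CTm}{d}\Big(\frac{\rho^2}\eta+\rho^{r-1}\eta^{3-r}\Big).
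\]
Define $\kappa_{b,r}=\binom4r^2r!\,S_{b,r}/S_b^2$. By \eqref{eq:par} and the inequalities of Markov and Chebyshev, with probability at least $1/2$ a given batch has $S_b>0$ and
\begin{equation}\label{eq:kappa}
\kappa_{b,1},\kappa_{b,2}\le\gamma\,\frac md,\qquad \kappa_{b,3},\kappa_{b,4}\le\gamma\Big(\frac md\Big)^2 .
\end{equation}
Here $\gamma=CT/K$ is as small as we wish. The batches are independent, so all of them have this property with probability at least $2^{-J}$. We now condition on such a $\zeta$.

\subsection{Second moments of a trial}

\begin{lemma}\label{lem:ratio}
Let $Q$ be one of the matrices \eqref{eq:Q}. Given $\zeta$, put
\[
\alpha_0=\E(w^*Qw)^2,\qquad \alpha_1=\E|\Pi Qw|^2,\qquad \alpha_2=\E\|\Pi Q\Pi\|_F^2 .
\]
Under \eqref{eq:kappa} we have $\alpha_0>0$, $\alpha_1\le\alpha_0/8$ and $\alpha_2\le4d\alpha_0/m$.
\end{lemma}

\begin{proof}
Divide each $Z_b$ by $S_b$, which only rescales $Q$. For vectors $g,g'$ write $g_1=\ip gw$, $g_1'=\ip{g'}w$ and $\psi=\ip{\Pi g}{\Pi g'}$. The addition formula and orthogonality of Hermite polynomials give
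\[
\E Z_b(g)Z_b(g')=(g_1g_1')^4+\sum_{r=1}^4\kappa_{b,r}(g_1g_1')^{4-r}\psi^r .
\]
Define $q_p\ge0$ by
\[
\prod_b\Big(1+\sum_r\kappa_{b,r}\tau^r\Big)=\sum_{p=0}^{4m}q_p\tau^p ,
\]
where the product is over the group. By independence, $F=\prod_bZ_b$ satisfies $\E F(g)F(g')=\sum_pq_p(g_1g_1')^{4m-p}\psi^p$.

Now let $g,g'$ be independent standard Gaussian vectors, and put $M_j=\E g_1^j$ and $\Psi_j=\E\psi^j$. These vanish for odd $j$. For even $j$,
\begin{equation}\label{eq:rec}
M_{j+2}=(j+1)M_j,\qquad \Psi_{j+2}=(j+1)(d-1+j)\Psi_j,\qquad \E\psi^j|\Pi g|^2=(d-1+j)\Psi_j .
\end{equation}
Set
\[
W_p=q_pM_{4m-p}^2\Psi_p\quad(p\text{ even}),\qquad W_p=q_pM_{4m-p+1}^2\Psi_{p+1}\quad(p\text{ odd}),
\]
with $q_p=W_p=0$ for $p<0$. Let $W=\sum_{p\text{ even}}W_p\ge W_0>0$. The quantities $\alpha_0,\alpha_1,\alpha_2$ are the integrals of $\E F(g)F(g')$ against
\[
(g_1^2-1)(g_1'^2-1),\qquad g_1g_1'\psi,\qquad \psi^2-|\Pi g|^2-|\Pi g'|^2+d-1,
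\]
respectively. By \eqref{eq:rec} and $4m\le d$,
\[
\alpha_0=\sum_{p\text{ even}}(4m-p)^2W_p,\qquad \alpha_1=\sum_{p\text{ odd}}W_p,\qquad \alpha_2=\sum_{p\text{ even}}p(d+p-2)W_p\le8mdW .
\]

\emph{Terms with $p>2m$.} Let $j\le4m$ be even. Then $\Psi_j\le(8md)^{j/2}$, and
\[
M_{4m}/M_{4m-j}\ge M_{4m}^{j/(4m)}\ge(m/2)^{j/2}.
\]
With $\chi=\sqrt{32d/m}$, it follows that
\[
W_p\le W_0q_p\chi^p\quad(p\text{ even}),\qquad W_p\le m^2W_0q_p\chi^{p+1}\quad(p\text{ odd}).
\]
Take $\tau=2\chi$. For small $\gamma$, \eqref{eq:kappa} gives $\sum_r\kappa_{b,r}\tau^r\le1$ and $\kappa_{b,1}\tau+\kappa_{b,3}\tau^3\le1/\chi$. Therefore $\sum_pq_p\tau^p\le2^m$. A term of odd degree contains a factor of odd degree, so also $\sum_{p\text{ odd}}q_p\tau^p\le m2^m/\chi$. Consequently
\[
\sum_{p>2m,\ \text{even}}W_p\le2^{-m}W_0,\qquad \sum_{p>2m,\ \text{odd}}W_p\le m^32^{-m}W_0 .
\]
In particular $\alpha_0\ge2m^2W$, which proves the bound on $\alpha_2$.

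\emph{Odd terms with $p\le2m$.} Differentiating the product that defines $q_p$ gives
\[
pq_p\le4m\sum_r\kappa_rq_{p-r},\qquad \kappa_r=\max_b\kappa_{b,r}.
\]
Together with $\Psi_{p+1}\le2pd\,\Psi_{p-1}$, this yields
\[
W_p\le8md\sum_{r=1}^4\kappa_r\,q_{p-r}M_{4m-p+1}^2\Psi_{p-1}.
\]
By \eqref{eq:rec}, the factors multiplying $\kappa_1,\dots,\kappa_4$ in the sum are at most
\[
W_{p-1},\qquad \frac{W_{p-2}}{4m^2},\qquad \frac{dW_{p-3}}{m},\qquad \frac{dW_{p-4}}{4m^3}.
\]
So \eqref{eq:kappa} gives
\[
W_p\le8\gamma m^2(W_{p-1}+W_{p-3})+2\gamma(W_{p-2}+W_{p-4}).
\]
Summing over odd $p\le2m$ shows that these terms total at most $32\gamma m^2W$. Thus $\alpha_1\le(32\gamma+m2^{-m})m^2W\le\alpha_0/8$.
\end{proof}

Let $Y_s=Q_s\cdots Q_1Y_0$. Given $\zeta$, the $Q_s$ are independent, and their laws are invariant under orthogonal maps that fix $w$. Hence
\[
\E Y_sY_s^*=a_sww^*+b_s\Pi/(d-1)
\]
for scalars $a_s,b_s$. With the $\alpha_i$ of $Q_s$, they satisfy $a_s\ge\alpha_0a_{s-1}$ and $b_s=\alpha_1a_{s-1}+\alpha_2b_{s-1}/(d-1)$. By Lemma \ref{lem:ratio},
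\[
\frac{b_s}{a_s}\le\frac18+\frac8m\cdot\frac{b_{s-1}}{a_{s-1}} .
\]
Since $b_0/a_0<N$ and $m^T\ge N^2$, we get $b_T\le a_T/2$.

On failure, $\ip Yw^2\le|\Pi Y|^2$. Therefore
\[
\E\big[\ip Yw^21_{\rm success}\big]\ge a_T-b_T\ge a_T/2 .
\]
The variable $\ip Yw$ is a polynomial of degree at most $4J+1$ in the Gaussian vectors $z_i$ and $Y_0$. Cauchy--Schwarz and Theorem \ref{th:hyper}(i) show that the conditional probability of success is at least $\frac14\,9^{-4J-1}$. Multiplying by the probabilities of the two conditioning events proves the claim about $p_0$.

\subsection{Repeating the trial on the same data}

The probability $p_0$ includes the randomness of the data, which we cannot redraw. Instead, given $X\sim\mathsf G(w,a,t)$, we run each trial on
\[
X'=\tfrac12X+\tfrac{\sqrt3}2X'',
\]
where $X''$ is a fresh standard Gaussian matrix. Then $X'\sim\mathsf G(w,a/4,t/4)$, so the claim applies to it. In a basis containing $w$, the standardized entries of $X$ and $X'$ form independent pairs with correlations in $[0,1/2]$.

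Let $\Omega'$ be the set of inputs on which a trial succeeds with probability at least $p_0/2$. Then $p'=\Pb(X'\in\Omega')\ge p_0/2$. Let $\Omega$ be the set of $X$ for which $\Pb(X'\in\Omega'\mid X)\le N^{-20}p'^2$. By Theorem \ref{th:hyper}(ii),
\[
\Pb(X\in\Omega)^2p'^2\le\Pb(X\in\Omega,\ X'\in\Omega')\le\Pb(X\in\Omega)N^{-20}p'^2 .
\]
So $\Pb(X\in\Omega)\le N^{-20}$. Run $\lceil8N^{21}p_0^{-3}\rceil$ trials. If $X\notin\Omega$, at least one succeeds except with probability $e^{-N}$.

The list consists of the vectors $XY/|XY|$, over all trials with $XY\ne0$. Except with probability $Ce^{-cd}$, we have $\|X\|\le3\sqrt N$ and $|X^*u-\sqrt{aN}w|\le2\sqrt d$. A successful trial then gives
\[
\frac{|\ip{XY}u|}{|XY|}\ge\frac{\sqrt{aN/2}-2\sqrt d}{3\sqrt N}\ge c\sqrt\eta .
\]
Thus, under $\mathsf G(w,a,t)$, the list contains such a vector except with probability $2N^{-20}$. The total time is $\rho^{-C_\delta m}$.

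\subsection{From eigenvectors to independent rows}

The actual input is built as follows. Let $U$ be a uniformly random orthonormal $d$-frame in $\mathcal E_{d+2}$. Let $S$ be an independent $d\times d$ Wishart matrix with identity scale and $N-1$ degrees of freedom. Apply the procedure above to $X=US^{1/2}$.

The law of $U$ is invariant under the stabilizer of $u$ on the left and under $O(d)$ on the right. These groups together act transitively on the frames with a given value of $x=|U^*u|^2$. So the conditional law of $X$ given $x$ is the same for every frame distribution having this invariance. Let $\phi(x)$ be the probability, under that conditional law, that the list contains no vector of overlap $c\sqrt\eta$.

We have $x=E_{d+2}\beta$, where $\beta\sim\operatorname{Beta}(d/2,1)$ is independent of $B$. For $B$ in the event of Lemma \ref{lem:energy}, the conditional density of $x$ is at most $N^2$. Moreover $x$ lies in $\mathcal I=[c_0\eta/2,2C_0\eta]$ with probability $1-o(1)$. It therefore suffices to prove
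\begin{equation}\label{eq:phi}
\int_{\mathcal I}\phi(x)\,\mathrm dx\le N^{-3}.
\end{equation}

For $s>0$, consider the auxiliary density on pairs $(X,b)\in\mathbb R^{N\times d}\times\mathbb R^d$ proportional to
\[
\exp\big(-\tfrac12\|X\|_F^2-\tfrac s2|u-Xb|^2\big).
\]
We describe it in two ways.

First write $X=US^{1/2}$ with $S=X^*X$, and integrate out $b$. This multiplies the standard Gaussian law of $X$ by a constant times $(\det S)^{-1/2}e^{s|U^*u|^2/2}$. Thus $S$ is Wishart with $N-1$ degrees of freedom and is independent of $U$. The frame $U$ has the invariance above, and $x$ has density
\[
\nu(x)\propto x^{d/2-1}(1-x)^{(N-d)/2-1}e^{sx/2}\qquad(0<x<1).
\]
The failure probability in the auxiliary model is therefore $\int\phi\,\nu$.

Second, condition on $b$. Completing the square shows that $X\sim\mathsf G(w,a,t)$ with
\[
w=\frac b{|b|},\qquad t=\frac{s|b|^2}{1+s|b|^2},\qquad a=\frac{st(1-t)}N .
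\]
The density of $b$ is proportional to $(1-t)^{N/2}e^{st/2}$. In polar coordinates this shows that $t$ also has density $\nu$.

Given $x_0\in\mathcal I$, choose
\[
s=\frac{N-d-2}{1-x_0}-\frac{d-2}{x_0}\in[N/2,2N].
\]
Then $x_0$ is the mode of $\nu$, so $\nu(x_0)\ge1$. We have $(\log\nu)''\le-N/4$ everywhere, and $(\log\nu)''\ge-CN$ on $[x_0/2,2x_0]$. Hence $\nu\ge\nu(x_0)/2$ within distance $1/N$ of $x_0$, which also gives $\nu(x_0)\le N$. It follows that $t\in[x_0/2,2x_0]$ except with probability $Ne^{-cN\eta^2}$.

On this event $a\asymp t\asymp\eta$, so the previous subsection gives $\int\phi\,\nu\le3N^{-20}$. The integral of $\phi$ over $[x_0-1/N,x_0+1/N]$ is then at most $6N^{-20}$. Covering $\mathcal I$ by $N$ such intervals proves \eqref{eq:phi}. \qed

\section{Proof of Lemma \ref{lem:unif}}\label{app:unif}

The law of $B$ is invariant under orthogonal maps that fix $u$. So the projection of $\mathcal E_j$ onto $u^\perp$ is a uniformly random $j$-dimensional subspace of $u^\perp$. Represent it as the range of $G_\perp=(I-uu^*)G$, where $G$ is an $N\times j$ standard Gaussian matrix with rows $G_i$. Put $U=G_\perp(G_\perp^*G_\perp)^{-1/2}$. Except with probability $Ce^{-cj}$,
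\begin{equation}\label{eq:UG}
\|U-G/\sqrt N\|\le C\sqrt{j/N}=C\eta_j^{3/2}.
\end{equation}
Every unit vector $v\in\mathcal E_j$ has the form $\sigma u+Ub$ with $|b|^2=1-\sigma^2$.

By a union bound, all $2k\times j$ submatrices of $G$ have norm at most $C(\sqrt j+\omega\sqrt N)$, except with probability $Ce^{-k}$. With \eqref{eq:UG}, this proves \eqref{eq:flat}.

Let $v'=\sigma'u+Ub'$ be a second unit vector in $\mathcal E_j$, and put $x_i=\sqrt Nu_i$. The map $\varphi$ is $1$-Lipschitz and $|\varphi|\le1$. By \eqref{eq:UG}, $\ip{\varphi(v)}{v'}$ is within $C\sqrt{j/N}$ of
\[
\Xi=\frac1N\sum_i\sin(\sigma x_i+\ip{G_i}b)\,(\sigma'x_i+\ip{G_i}{b'}).
\]

We claim that $|\Xi-\E\Xi|\le C\sqrt{j/N}$ uniformly in the parameters, except with probability $Ce^{-cj}$. By linearity we may restrict $(\sigma',b')$ to a $1/2$-net of the sphere. On \eqref{eq:UG} the dependence on $\sigma$ is $C$-Lipschitz, so we may restrict $\sigma$ to a grid of mesh $1/N$. This leaves $e^{Cj}$ choices. Fix one of them.

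In an increment from $b$ to $\tilde b$, the $i$th term with the factor $\sigma'x_i$ has subgaussian norm at most $C|x_i||b-\tilde b|/N$. The other term has subexponential norm at most $C|b-\tilde b|/N$. Since $\sum x_i^2=N$, the inequalities of Hoeffding and Bernstein bound the centered increment by
\[
C|b-\tilde b|\big(\sqrt{r/N}+r/N\big),
\]
except with probability $4e^{-r}$. Chain along $2^{-l}$-nets of the unit ball, $l\ge1$, taking $r=Clj$ at level $l$. The increments sum to at most $C\sqrt{j/N}$. At $b=0$, the variable $\Xi-\E\Xi$ is Gaussian with variance at most $1/N$. This proves the claim.

If $v'\perp v$, then $\ip b{b'}=-\sigma\sigma'$. Gaussian integration gives $\E\Xi=-\sigma'h(\sigma)$, where, with $y=\sigma/\sqrt\rho$,
\[
h(\sigma)=e^{-(1-\sigma^2)/2}\sqrt\rho\,\big[y-\sin y-\rho y(1-\cos y)\big].
\]
Also $\sigma'=\ip{v'}{P_ju-\sigma v}$. Taking the supremum over unit vectors $v'\in\mathcal E_j\cap v^\perp$ proves \eqref{eq:step}.

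Finally, for $y\ge0$ we have $y-\sin y\ge\frac17\min(y^3,y)$ and $y(1-\cos y)\le2\min(y^3,y)$. As $h$ is odd and $\rho$ is small, the bound on $|h|$ follows. \qed

\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

Give polynomials in $y\in\mathbb R^N$ the Fischer norm, in which monomials are orthogonal and $\|y^\alpha\|^2=\alpha!$. The projection onto harmonic polynomials is orthogonal for this norm, and it annihilates multiples of $|y|^2$. The harmonic part of degree $n$ of
\[
\Phi(y)=\E e^{\sqrt k\ip uy}
\]
has squared norm $k^n\|\mathcal T\E u^{\otimes n}\|^2/n!$.

The function $\binom Nk\Phi(y)$ is the coefficient of $z^k$ in $\prod_i(1+z\cosh y_i)$. Apply Cauchy's formula on the circle $|z|=\rho/(1-\rho)$, and put $\zeta=z/(1+z)$, so that $|\zeta|\le2\rho$. This gives
\[
\Phi(y)=\int\prod_i\big(1+\zeta(\cosh y_i-1)\big)\,\mathrm d\pi(z),\qquad
\mathrm d\pi=\binom Nk^{-1}\frac{(1+z)^N\,\mathrm dz}{2\pi\mathrm i\,z^{k+1}} .
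\]
This complex measure has bounded total variation. Indeed, at angle $\vartheta\in[-\pi,\pi]$ we have $|1+z|^N\le(1+|z|)^Ne^{-ck\vartheta^2}$, while Stirling's formula gives $\binom Nk^{-1}(1+|z|)^N|z|^{-k}\le C\sqrt k$.

Multiplying the integrand by $e^{-\zeta|y|^2/2}$ does not change its harmonic parts. The integrand then becomes $\prod_if_\zeta(y_i)$, where
\[
f_\zeta(x)=e^{-\zeta x^2/2}\big(1+\zeta(\cosh x-1)\big)=1+\sum_{r\ge2}a_rx^{2r}.
\]
The quadratic term has cancelled. The series $f_\zeta-1$ is majorized coefficientwise by $|\zeta|(e^{2x^2}-1)$, so $(2r)!\,|a_r|^2\le16^r|\zeta|^2$.

Let $F_n$ be the homogeneous part of degree $n$ of $\prod_if_\zeta(y_i)$. For $0<\tau\le32^{-1/2}$,
\[
\sum_n\tau^n\|F_n\|^2=\Big(1+\sum_{r\ge2}(2r)!\,|a_r|^2\tau^{2r}\Big)^N\le\exp(CN\rho^2\tau^4).
\]
The choice $\tau^4=n/(N\rho^2)$ gives $\|F_n\|^2\le(CN\rho^2/n)^{n/4}$. Projecting onto harmonic polynomials and integrating over the circle proves the lemma. \qed

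\begin{thebibliography}{99}

\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, vol. 33, 2005.

\bibitem{Feral} D. F\'eral and S. P\'ech\'e, ``The largest eigenvalue of rank one deformation of large Wigner matrices,'' \emph{Comm. Math. Phys.}, vol. 272, 2007.

\bibitem{Benaych} F. Benaych-Georges and R. R. Nadakuditi, ``The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices,'' \emph{Adv. Math.}, vol. 227, 2011.

\bibitem{HA} F. Haddadi and A. Amini, ``Eigenvectors of deformed Wigner random matrices,'' arXiv preprint, 2018.

\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Subexponential-time algorithms for sparse PCA,'' \emph{Found. Comput. Math.}, 2024; arXiv:1907.11635.

\bibitem{DM} Y. Deshpande and A. Montanari, ``Sparse PCA via covariance thresholding,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.

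\bibitem{FMR} M. J. Feldman, T. Misiakiewicz, and E. Romanov, ``Sparse PCA: Phase transitions in the critical regime,'' arXiv:2412.21038.

\bibitem{HSV} G. Holtzman, A. Soffer, and D. Vilenchik, ``A greedy anytime algorithm for sparse PCA,'' in \emph{Proc. COLT}, 2020.

\bibitem{Novikov} G. Novikov, ``Sparse PCA beyond covariance thresholding,'' arXiv:2302.10158.

\bibitem{KWB} D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636.

\bibitem{LDUB} ``Low-degree upper bounds in statistical testing,'' arXiv:2612.43765.

\bibitem{BWZ} G. Ben Arous, A. S. Wein, and I. Zadik, ``Free energy wells and overlap gap property in sparse PCA,'' arXiv:2006.10689.

\bibitem{HSSS} S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer, ``Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors,'' in \emph{Proc. STOC}, 2016.

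\bibitem{MW} C. Mao and A. S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081.

\bibitem{BGL} V. Bhattiprolu, V. Guruswami, and E. Lee, ``Sum-of-squares certificates for maxima of random tensors on the sphere,'' in \emph{Proc. APPROX/RANDOM}, 2017.

\bibitem{WEM} A. S. Wein, A. El Alaoui, and C. Moore, ``The Kikuchi hierarchy and tensor PCA,'' \emph{J. ACM}, vol. 72, 2025.

\bibitem{KMW} D. Kunisky, C. Moore, and A. S. Wein, ``Tensor cumulants for statistical inference on invariant distributions,'' in \emph{Proc. FOCS}, 2024.

\bibitem{NW} A. Nagda and A. S. Wein, ``From weak to strong testing in Gaussian models,'' arXiv:2609.36050.

\bibitem{Hyv} A. Hyv\"arinen, ``Fast and robust fixed-point algorithms for independent component analysis,'' \emph{IEEE Trans. Neural Netw.}, vol. 10, 1999.

\bibitem{YZ} X.-T. Yuan and T. Zhang, ``Truncated power method for sparse eigenvalue problems,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.

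\bibitem{CL} X. Chen and S. Li, ``Low-degree hardness rules out eigenvalue tests but not eigenvector tests,'' arXiv:2611.34728.

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.

\bibitem{DaiXu} F. Dai and Y. Xu, \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem{KY} A. Knowles and J. Yin, ``The isotropic semicircle law and deformation of Wigner matrices,'' \emph{Comm. Pure Appl. Math.}, vol. 66, 2013.

\bibitem{BEKYY} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau, and J. Yin, ``Isotropic local laws for sample covariance and generalized Wigner matrices,'' \emph{Electron. J. Probab.}, vol. 19, 2014.

\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau, and J. Yin, ``Rigidity of eigenvalues of generalized Wigner matrices,'' \emph{Adv. Math.}, vol. 229, 2012.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.

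\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.

\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, ``Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality,'' \emph{Israel J. Math.}, vol. 154, 2006.

\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, ``On the principal components of sample covariance matrices,'' \emph{Probab. Theory Related Fields}, vol. 164, 2016.

\end{thebibliography}

\end{document}
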